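# FedALL With Local Steps: The Stability Threshold of the Decay Coefficient at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under partial participation, a federated server can replace absent clients by their cached updates. FedALL weights these updates by a decay coefficient $\alpha$ chosen to reduce the variance of aggregation. Its convergence theorem requires $\alpha=O(1/(N-M))$ and $h=O(M/N)$. Here $M$ of $N$ clients are active per round, and $h=\eta EL$ is the product of the learning rate, the number of local steps, and the smoothness constant. We determine how far these conditions can be relaxed. Consider smooth nonconvex losses with bounded noise and heterogeneity, uniform sampling, constant $\alpha$, $E\ge2$, and $h$ below a universal constant. Up to constant factors, the threshold for mean-square stability is $h^4\min\{\alpha,h\}\asymp M/N$. Below it, we prove a convergence bound. Above it, the expected squared gradient norm can grow exponentially with identical clients, and for $E\ge3$ even with exact gradients. At fixed small $h$, the largest safe coefficient therefore has order $M/N$, which is FedALL's heuristic default. We also examine the variance-minimizing coefficient, for $E\ge3$, $M\ge2$, $h^5\gg M/N$, and a prefilled cache. It can raise the squared gradient norm to order $h^4N/M$ times the heterogeneity variance, on an instance where FedAvg converges linearly.**

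***Index Terms*—Cached updates, federated learning, local steps, lower bounds, partial participation.**

## I. Introduction

In federated learning, a server trains one model from updates that clients compute on their own data [2]. Usually only $M$ of the $N$ clients are active in a round. FedAvg averages their updates and ignores the other clients. MIFA [3] also reuses the last update received from each absent client.

Zuo *et al.* [1] proposed FedALL, which gives each cached update weight $\alpha$ relative to a fresh one. FedAvg corresponds to $\alpha=0$ and MIFA to $\alpha=1$. They derive a variance-minimizing coefficient and offer two approximations. FedALL-1 estimates it from the active clients. FedALL-2 uses the mean age of the cache raised to the power $-\lambda$, with the empirical default $\lambda=1$.

Their convergence theorem allows $E$ local steps of size $\eta$ on $L$-smooth losses. With $h=\eta EL$, it requires

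$$h\le \frac{M}{75N},\qquad \alpha\le\frac{\sqrt2}{12(N-M)}. \tag{1}$$

This excludes the default coefficient, which is about $M/N$. Their experiments nevertheless suggest that some restriction is needed. When local training on MobileNetV2 increases from one epoch to ten, the accuracy of MIFA falls from 34.75% to 10.28%, and that of FedALL-1 from 38.99% to 12.12%. FedALL-2 stays ahead of FedAvg [1, Table VI].

This article asks *which decay coefficients and learning rates are safe*. The answer depends on an effect that the variance of one round does not measure. The average of the cache behaves like momentum with friction $M/N$. An update made of several local steps need not be a gradient, and can have a rotational part of relative size $h^2$. This part feeds the oscillations caused by the cache. A smaller $\alpha$ damps them.

We make three contributions, all under uniform client sampling.

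*First*, for constant $\alpha$ and the assumptions of [1], we prove a convergence bound when $h\le c$ and $h^4\min\{\alpha,h\}\le cM/N$, where $c$ is universal.

*Second*, we show that the latter condition is necessary, up to a constant, for every $E\ge2$ and $h\le1$. For $E\ge3$, the example has two variables, identical clients, and exact gradients. For MIFA it is also strongly convex. At fixed small $h$, the exponent $\lambda=1$ is the smallest one that remains safe as $M/N\to0$.

*Third*, for $E\ge3$, $M\ge2$, low participation, and a prefilled cache, we show that the variance-minimizing coefficient can itself drive the model away from the optimum.

## II. Related Work

### A. Cached Updates

With one local step, MIFA is essentially SAG, which converges on smooth convex finite sums with steps of order $1/L$ [5]. The nonconvex analysis of MIFA assumes Lipschitz Hessians, almost surely bounded noise, and bounded inactivity [3]. FedVARP [4] uses the cache as an unbiased control variate, and FedStale [6] interpolates between it and FedAvg. FedALL instead takes a biased weighted average. To our knowledge, the dependence of its stability on $\alpha$, $h$, and $M/N$ has not been determined.

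### B. Local Steps and Momentum

The closest work is by Charles and Rush [7]. They show that local updates need not be gradient fields, and that FedAvg can cycle with heterogeneous clients. They transfer momentum guarantees to federated learning when the updates are gradient fields. We find the worst-case size of the nongradient part for small $h$, and its consequence for the cache.

Khaled *et al.* [8] study server momentum on convex losses, and Remark 1 compares our example with their statement. Sharma *et al.* [9] characterize the mean-square stability of outer Nesterov momentum on random quadratics. Our example for $E\ge3$ uses no gradient noise.

Several ideas below have earlier sources. Staleness is interpreted as momentum in [10]. Shifted iterates are standard in momentum analysis [11]. The leading discretization error of gradient descent is known to be a gradient [12]. Instability under rotational forces is classical in mechanics [13]. Finally, a product of three positive definite matrices can have nonreal eigenvalues, whereas a product of two cannot [14]. This is why $E=2$ needs a separate argument.

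## III. Problem Setup and the FedALL Algorithm

### A. Problem Setup

We minimize $f=\frac1N\sum_i f_i$, with $f^*=\inf f>-\infty$. In round $t=0,1,\dots$, the active set $S_t$ is a uniform $M$-subset of the clients, independent of the past. Write

$$p=M/N,\qquad s=\eta E,\qquad h=sL,\qquad \delta=\exp\big(-(N/M)^{1/5}\big).$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide universal constants. We write $\mathbb E_t$ for expectation given the history before round $t$.

### B. FedALL

Each active client takes $E$ stochastic gradient steps from $w_t$. Let $Y_t^i$ be the average of these gradients, so that its model update is $-sY_t^i$. The server holds the previous value $y_t^i$ of each client. Unless stated otherwise, $y_0^i=0$, as in [1]. The server sets

$$w_{t+1}=w_t-\frac{s}{K_t}\Big(\sum_{i\in S_t}Y_t^i+\alpha_t\sum_{i\notin S_t}y_t^i\Big),\qquad K_t=M+\alpha_t(N-M),$$

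and stores the new values. We do not use the optional storage-efficient module.

Let $m_t$ be the mean of all $y_t^i$. Let $Y_t$ and $\bar y_t$ be the means of $Y_t^i$ and $y_t^i$ over $S_t$. Then

$$m_{t+1}=m_t+p(Y_t-\bar y_t),\qquad w_{t+1}=w_t-s\big(\theta_tY_t+(1-\theta_t)m_{t+1}\big), \tag{2}$$

where $\theta_t=(1-\alpha_t)M/K_t$. For $\alpha_t\in(0,1]$, we have $0\le\theta_t\le p/\alpha_t$.

The variance-minimizing coefficient of [1] is

$$\alpha_t=\frac{\operatorname{TrCov}_{i\in I}(Y_t^i,y_t^i)}{\operatorname{TrVar}_{i\in I}(y_t^i)}, \tag{3}$$

where TrCov and TrVar are traces of the empirical covariance and variance over $I$. The ideal rule takes $I$ to be all clients, and FedALL-1 takes $I=S_t$. For FedALL-2, we replace the mean age by its stationary value $N/M$, which gives $\alpha=(M/N)^\lambda$.

## IV. Theoretical Analysis

This section states the convergence bound, the matching examples, and the result for rule (3). Proofs are in Appendices I–III.

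### A. Convergence

We use the three assumptions of [1].

*Assumption 1 (Smoothness):* Every $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Local Noise):* Stochastic gradients are conditionally unbiased, have variance at most $\sigma_l^2$, and use independent randomness across clients.

*Assumption 3 (Heterogeneity):* $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$ for all $i$ and $w$.

**Theorem 1 (Convergence):** There is a universal $c>0$ with the following property. Let Assumptions 1–3 hold, let $E\ge1$, and let $\alpha_t=\alpha\in[0,1]$. Suppose that

$$h\le c,\qquad h^4\min\{\alpha,h\}\le cM/N.$$

Put $A=1+(N/M)\min\{\alpha,h\}$. Then, for every $T\ge1$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\lesssim\frac AT\Big(\frac{f(w_0)-f^*}{\eta E}+\sigma_g^2\Big)+\frac hM\Big(\sigma_g^2+\frac{\sigma_l^2}E\Big)+(h^2+h^4A)\sigma_g^2+\frac{h^2A\sigma_l^2}{E}.$$

The usual client-drift estimate compares the mean update with $\nabla f$ and has relative error $O(h)$. The proof instead compares it with the gradient of another potential, with relative error $O(h^2)$. No second derivatives are needed.

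### B. Divergence

**Theorem 2 (Divergence):** There is a universal $C$ with the following property. Suppose that $h\le1$, $\alpha\in(0,1]$, and

$$h^4\min\{\alpha,h\}\ge CM/N.$$

Allow any coefficients $\alpha_t\in[\alpha,1]$, which may depend on the history and on the current round.

(a) If $E\ge3$, there is an $L$-smooth $F\ge0$ on $\mathbb R^2$ whose only stationary point is $0$, such that the following holds. With all $f_i=F$, exact gradients, and any $w_0\ne0$,

$$\mathbb E\|\nabla f(w_t)\|^2\gtrsim2^{tM/N}\|\nabla f(w_0)\|^2\quad\text{for all }t\ge N/M,$$

and $\inf_{t\ge0}\mathbb E\|\nabla f(w_t)\|^2>0$. For every $T$, with probability at least $1-T\delta$,

$$\|\nabla f(w_t)\|\gtrsim2^{tM/N}\|\nabla f(w_0)\|\quad\text{for all }N/M\le t\le T.$$

FedAvg converges linearly on this instance. If $\alpha\ge h$, then $F$ is strongly convex with condition number at most 4.

(b) If $E=2$, then for every $\sigma_l>0$ there are an instance with identical clients, satisfying Assumptions 1–3, and a point $w_0$ for which $\mathbb E\|\nabla f(w_t)\|^2$ grows exponentially.

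For $h>1$, the theorem applies with $h$ replaced by 1, by using a loss with a smaller smoothness constant. Part (a) has $\sigma_l=\sigma_g=0$. It therefore also rules out the best-iterate conclusion of [1, Theorem 2] in this region.

Call a parameter choice *stable* if the average in Theorem 1 is bounded in $T$ on every instance satisfying Assumptions 1–3. Substituting $\alpha=(M/N)^\lambda$ into the two theorems gives the following.

**Corollary 1 (Decay Exponent):** Let $E\ge2$, and let $h_\lambda$ be as in Table I. There are universal $c,C>0$ such that $\alpha=(M/N)^\lambda$ is stable for $h\le ch_\lambda$. If $\lambda<1$, it is unstable for $Ch_\lambda\le h\le1$.

TABLE I. ORDER OF THE LARGEST STABLE $h=\eta EL$ IN THE RANGE $h\le1$

| Decay exponent | $h_\lambda$ |
|---|---|
| $0\le\lambda\le1/5$ (includes MIFA) | $(M/N)^{1/5}$ |
| $1/5\le\lambda<1$ | $(M/N)^{(1-\lambda)/4}$ |
| $\lambda\ge1$ (includes the default) | $1$ |

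*Remark 1:* Replacing $\bar y_t$ by $m_t$ and $\theta_t$ by 0 in (2) gives heavy-ball server momentum, with server step $p$ and momentum $1-p$. The proof of Theorem 2(a) then has no random term. It gives deterministic exponential divergence on a strongly convex loss when $E\ge3$ and $Cp\le h^5\le1$.

This conflicts with Theorem 2 in the arXiv version of [8], whose stated conditions admit these parameters for every $h\le1/16$. That statement would bound the sum of the local iterates over $T$ rounds by $O(\sqrt T)$, which excludes exponential growth. It therefore needs a further restriction as the momentum tends to one.

### C. The Variance-Minimizing Coefficient

Rule (3) is undefined for an empty cache. We therefore fill the cache with every client's update at $w_0$, as MIFA does.

**Theorem 3 (Instability of Variance Minimization):** There is a universal $C$ with the following property. Let $E\ge3$, $M\ge2$, $\sigma_g>0$, and $CM/N\le h^5\le1$. There are an instance satisfying Assumptions 1–3 with exact gradients, and a number $\Lambda>0$ with

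$$\Lambda^2\gtrsim h^4\frac NM\sigma_g^2,$$

such that the following holds for both versions of (3) with a prefilled cache. Let $0<\|\nabla f(w_0)\|\le\Lambda$, and put $J=C+\log_2(\Lambda/\|\nabla f(w_0)\|)$. With probability at least $1-J\delta$, some round $t\le JN/M$ has $\|\nabla f(w_t)\|>\Lambda$. Under FedAvg, $\|\nabla f(w_t)\|$ tends to zero at a linear rate.

Near the optimum of this instance, persistent differences between clients dominate the cache. Rule (3) then selects a coefficient close to one, which lies in the unstable region.

## V. Concluding Remarks

For $E\ge2$ and small $\eta EL$, we found the stability threshold of FedALL with a constant coefficient, up to constant factors. It gives a worst-case justification for the default $\lambda=1$. It also shows that minimizing the variance of one round does not ensure that training stays near an optimum.

The constants in our examples are large. The results agree qualitatively with the experiments of [1], but we do not claim to explain those experiments. The example for $E=2$ uses gradient noise and an event of small probability. We prove neither almost-sure divergence nor tightness of the error terms in Theorem 1. Theorem 3 concerns an excursion, not a long-run average.

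## Appendix I. Proof of Theorem 1

For client $i$, let $x_0=w,x_1,\dots,x_E$ be the exact gradient iterates, and let $g_j=\nabla f_i(x_j)$. Define $G_i(w)=\frac1E\sum_{j<E}g_j$ and $G=\frac1N\sum_iG_i$.

**Lemma 1:** Let $h\le1/4$.

1. $G$ is $2L$-Lipschitz, $\|G_i-G\|\le3\sigma_g$, and $\|\nabla f\|\le2\|G\|+4h\sigma_g$.
2. There is a function $\Phi$ with $f^*-s\sigma_g^2\le\Phi\le f$ such that, for all $w,d$,
$$\Phi(w+d)\le\Phi(w)+\langle G(w),d\rangle+4h^2(\|\nabla f(w)\|+\sigma_g)\|d\|+3L\|d\|^2. \tag{4}$$
3. A stochastic update $Y^i$ from $w$ satisfies $\mathbb E\|Y^i-G_i(w)\|^2\lesssim\sigma_l^2/E$ and $\|\mathbb EY^i-G_i(w)\|\le B:=2h\sigma_l/\sqrt E$.

*Proof:* 1) Since $(1+\eta L)^E\le2$, each $x_j$ is 2-Lipschitz in $w$. From $\|g_{j+1}-g_j\|\le\eta L\|g_j\|$, we get

$$\|g_j-g_l\|\le2h\|g_0\|. \tag{5}$$

Hence $\|G-\nabla f\|\le2h(\|\nabla f\|+\sigma_g)$, which gives the last claim. The gradients of two clients differ by at most $2\sigma_g$ at any point. Their iterates thus stay within $4s\sigma_g$, and their averaged gradients within $(2+4h)\sigma_g$.

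2) Put $P_j(w)=w-x_j=\eta\sum_{l<j}g_l$. Define $\Phi_{i,0}=f_i$ and

$$\Phi_{i,j}(w)=f_i(x_j)+\frac{\|P_j(w)\|^2}{2\eta j}\qquad(1\le j<E).$$

Let $\Phi$ be the average over $i$ and $0\le j<E$.

The vector $d'=P_j(w+d)-P_j(w)$ has norm at most $2\eta jL\|d\|$. Smoothness and expansion of the square give

$$\Phi_{i,j}(w+d)-\Phi_{i,j}(w)\le\langle g_j,d\rangle+\Big\langle\frac{P_j(w)}{\eta j}-g_j,\,d'\Big\rangle+3L\|d\|^2.$$

By (5), the middle term is at most $4h^2\|g_0\|\|d\|$. For $j=0$ it is absent. Averaging proves (4).

The descent lemma gives $f_i(x_j)\le f_i(w)-\frac\eta2\sum_{l<j}\|g_l\|^2$. By Cauchy–Schwarz, $\Phi_{i,j}\le f_i$. Conversely,

$$\Phi_{i,j}(w)\ge f_i(w)-\|g_0\|\|P_j\|+\frac{\|P_j\|^2}{4s}\ge f_i(w)-s\|g_0\|^2.$$

Thus $\Phi\ge f-s\|\nabla f\|^2-s\sigma_g^2\ge f^*-s\sigma_g^2$, because $\|\nabla f\|^2\le2L(f-f^*)$.

3) Every partial sum of the gradient noise has root-mean-square norm at most $\sqrt E\sigma_l$. Let $X$ be the largest root-mean-square distance between corresponding stochastic and exact iterates. Then $X\le hX+\eta\sqrt E\sigma_l$, so $LX\le B$. The difference $Y^i-G_i(w)$ is the centered average noise plus a term of root-mean-square norm at most $LX$. ∎

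*Step 1: Moments of the cache.* From now on, write

$$g_t=G(w_t),\quad \xi_t=Y_t-g_t,\quad \nu_t=\bar y_t-m_t,\quad \sigma^2=\sigma_g^2+\sigma_l^2/E,\quad \mathcal G=\sum_{t<T}\mathbb E\|g_t\|^2.$$

Lemma 1 and uniform sampling give

$$\|\mathbb E_t\xi_t\|\le B,\quad \mathbb E_t\|\xi_t-\mathbb E_t\xi_t\|^2\lesssim\frac{\sigma^2}M,\quad \mathbb E_t\nu_t=0,\quad \mathbb E_t\|\nu_t\|^2\le\frac1{MN}\sum_i\|y_t^i\|^2.$$

The quantity $U_t=\frac1N\sum_i\mathbb E\|y_t^i\|^2$ starts at zero and satisfies $U_{t+1}\le(1-p)U_t+O(p)(\mathbb E\|g_t\|^2+\sigma^2)$. Summing shows that $\sum_{t<T}\mathbb E\|\nu_t\|^2\lesssim\mathcal G+T\sigma^2/M$.

Next, $m_{t+1}=(1-p)m_t+p(g_t+\xi_t-\nu_t)$. Separate the conditional mean and variance, and apply convexity to the mean:

$$\mathbb E\|m_{t+1}\|^2\le(1-p)\mathbb E\|m_t\|^2+2p(\mathbb E\|g_t\|^2+B^2)+O(p^2)\Big(\frac{\sigma^2}M+\mathbb E\|\nu_t\|^2\Big).$$

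With $Q_t=\|g_t\|+\|\xi_t\|+\|\nu_t\|+\|m_t\|$, we conclude that

$$\sum_{t<T}\mathbb E\|m_t\|^2\lesssim\mathcal G+T\Big(B^2+\frac{p\sigma^2}M\Big),\qquad \sum_{t<T}\mathbb EQ_t^2\lesssim\mathcal G+T\Big(B^2+\frac{\sigma^2}M\Big). \tag{6}$$

*Step 2: A Lyapunov function.* Let $c_0\in(0,1)$ be a small constant, chosen below. Until then, implied constants do not depend on it. Set

$$\beta=M/K_t,\quad \kappa=\min\{s,\ s\beta+c_0p/L\},\quad \mu=s-\kappa,\quad r=(\kappa-s\beta)/p.$$

Either $\kappa=s$, or $\kappa\ge\max\{s\beta,c_0p/L\}$. Also $1/\beta\le1+\alpha/p$. Hence

$$Lr\le c_0,\qquad Lrp\le h,\qquad \mu p\le h\kappa/c_0,\qquad s\le A\kappa/c_0. \tag{7}$$

Define $z_t=w_t-rm_t$ and $V_t=\Phi(z_t)+\mu\|m_t\|^2/(2p)$. Dropping the index $t$, (2) gives

$$d:=z_{t+1}-z_t=-\kappa(g+\xi)-\mu m+\kappa'\nu,\qquad \kappa'=s\alpha\beta+rp\in[0,\kappa].$$

In particular, $\|d\|\le\kappa Q+\mu\|m\|$. By Lemma 1, $\|G(z_t)-g\|\le2Lr\|m\|$ and $\|\nabla f(z_t)\|\lesssim\|g\|+\|m\|+\sigma_g$.

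Apply (4) at $z_t$ and expand $\|m_{t+1}\|^2$. The terms $\mu\langle g,m\rangle$ cancel, leaving

$$\mathbb E_tV_{t+1}-V_t\le-\kappa\|g\|^2-\mu\|m\|^2+\langle\mu m-\kappa g,\mathbb E_t\xi\rangle+R_1+R_2+R_3.$$

The inner product is at most $(\kappa\|g\|^2+\mu\|m\|^2+sB^2)/2$. Young's inequality and (7) bound the remainders:

$$\begin{aligned}
R_1&=2Lr\|m\|\,\|\mathbb E_td\|\\
&\le\tfrac18\kappa\|g\|^2+\kappa B^2+O(L^2r^2)\kappa\|m\|^2+2c_0\mu\|m\|^2,\\
R_2&=O(h^2)(\|g\|+\|m\|+\sigma_g)\,\mathbb E_t\|d\|\\
&\le O(h^2)\kappa(\mathbb E_tQ^2+\sigma_g^2)+\big(\tfrac18+O(h^2)\big)\mu\|m\|^2+O(h^4)s(\|g\|^2+\sigma_g^2),\\
R_3&=3L\,\mathbb E_t\|d\|^2+\tfrac12\mu p\,\mathbb E_t\|g+\xi-\nu-m\|^2\\
&\le O(h/c_0)\kappa\,\mathbb E_tQ^2+O(h)\mu\|m\|^2.
\end{aligned}$$

*Step 3: Summation.* For small $c_0$ and $h$, the total coefficient of $\mu\|m\|^2$ is negative. Summing over $t$ and using (6) and (7) gives

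$$\begin{aligned}
\mathbb EV_T-V_0\le{}&-\kappa\Big[\frac38-O\Big(c_0^2+\frac{h+h^4A}{c_0}\Big)\Big]\mathcal G\\
&+O\Big(\frac{\kappa T}{c_0}\Big)\Big[\frac{h\sigma^2}M+(h^2+h^4A)\sigma_g^2+AB^2\Big].
\end{aligned}$$

The hypotheses give $h^4A\le c^4+c$. Choose $c_0$, and then $c$, so that the first bracket is at least $1/4$. By Lemma 1, $V_0-\mathbb EV_T\le f(w_0)-f^*+s\sigma_g^2$. Divide by $\kappa T$, and use $1/\kappa\lesssim A/s$ and $\|\nabla f(w_t)\|^2\lesssim\|g_t\|^2+h^2\sigma_g^2$. ∎

## Appendix II. Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$. Let $\varepsilon$ be a sufficiently small universal constant. The implied constants in this appendix do not depend on it.

### A. A Loss Whose Local Update Rotates

Take an integer $k$. Put $u=2\pi/k$ if $E\ge3$, and $u=\pi/k$ if $E=2$. Take $\tau$ with $0<u\le8\tau\le8\varepsilon$. Define

$$W=k(1+\mathrm i),\qquad b=\frac{\tau}{E|W|^2},\qquad \phi(x)=\operatorname{Re}(\overline W\log x)=k\log|x|+k\arg x.$$

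The phase $\phi$ is well defined modulo $2\pi$. Our loss is a quadratic with a spiral ripple. Set $F(0)=0$ and

$$\eta F(x)=\tfrac12(1-e^{-u/E})|x|^2+e^{-u/E}\,b\,|x|^2\sin\phi(x).$$

Let $q(\phi)=2\sin\phi+W\cos\phi$. Since $\nabla\phi=Wx/|x|^2$, one gradient step is

$$x-\eta\nabla F(x)=e^{-u/E}\,x\,\big(1-bq(\phi(x))\big). \tag{8}$$

The map $x\mapsto xq(\phi(x))$ has Lipschitz constant at most $(2+|W|)(1+|W|)\le2|W|^2$. Therefore

$$s\nabla F(x)=u'x+(\text{a }2\tau\text{-Lipschitz map}),\qquad u'=E(1-e^{-u/E})\in[0.9u,u]. \tag{9}$$

Also $|bq|\lesssim\tau u/E$. It follows that $F\ge0$ and $s|\nabla F(x)|\asymp u|x|$. Moreover, $E$ exact steps shrink $|x|$ by a factor of at least $e^{u/2}$, so FedAvg converges linearly.

Let $D(x)=x-x_E$, where $x_E$ is the result of $E$ exact steps from $x$.

**Lemma 2:** There is $\chi\asymp1$ such that, with $a=1-e^{-u}-(1+\mathrm i)\chi u\tau^2$,

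$$D(x)=ax+\tau u\,\Psi(\phi(x))\,x+O(\varepsilon u\tau^2|x|).$$

If $E\ge3$, then $\Psi=0$. If $E=2$, then $\Psi$ is a trigonometric polynomial of degree two, with mean zero and coefficients $O(1)$.

*Proof:* By (8), the phases of the local iterates can be chosen to satisfy

$$\phi_{j+1}=\phi_j-\frac{ku}E+\operatorname{Re}\big(\overline W\log(1-bq(\phi_j))\big)=\phi_j-\frac{ku}E-\frac\tau E\big(\cos\phi_j+O(\varepsilon)\big).$$

Put $\psi_j=\phi_0-jku/E$. The recursion first gives $\phi_j-\psi_j=O(\tau)$, and then

$$\phi_j-\psi_j=-\frac\tau E\sum_{l<j}\cos\psi_l+O(\varepsilon\tau).$$

Expand $q$ around $\psi_j$, using $1/k\lesssim\varepsilon$:

$$\sum_{j<E}q(\phi_j)=\sum_{j<E}q(\psi_j)+\frac{W\tau}E\Sigma+O(\varepsilon Ek\tau),\qquad \Sigma=\sum_{0\le l<j<E}\sin\psi_j\cos\psi_l.$$

Adding the logarithms of the factors in (8) now gives

$$\log\frac{x_E}x=-u-b\sum_{j<E}q(\psi_j)-\frac{(1+\mathrm i)\tau^2}{2E^2k}\Sigma+O(\varepsilon u\tau^2). \tag{10}$$

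Let $E\ge3$. Then $\sum_je^{\mathrm i\psi_j}=\sum_je^{2\mathrm i\psi_j}=0$. Hence $\sum_jq(\psi_j)=0$ and $\sum_{l<j}\sin(\psi_j+\psi_l)=0$. Consequently,

$$\Sigma=\frac12\sum_{l<j}\sin(\psi_j-\psi_l)=-\frac12\sum_{n=1}^{E-1}(E-n)\sin\frac{2\pi n}E=-\frac E4\cot\frac\pi E.$$

Exponentiating (10) proves the claim with $\chi=\cot(\pi/E)/(16\pi E)\in[1/300,1/150]$.

Let $E=2$. Then $\psi_1=\phi_0-\pi/2$ and $\Sigma=-\frac12-\frac12\cos2\phi_0$. The constant part gives $\chi=1/(16\pi)$. The other explicit phase-dependent terms in (10) have mean zero and size $O(\tau u)$. Their square is $O(\varepsilon u\tau^2)$, so exponentiation again proves the claim. ∎

### B. Growth Under Random Participation

**Lemma 3:** Suppose that

$$p\le\varepsilon^2\tau^4u,\qquad \alpha_t\in[u,1]. \tag{11}$$

Suppose that the active clients return a common update $D_t=sY_t$ with $|D_t-aw_t|\lesssim\varepsilon u\tau^2|w_t|$. Let $w_0\neq0$, and let the cache start either empty or filled with the update at $w_0$. There is an integer $1\le\ell\le1/p$ such that, for each integer $n\ge1$, with probability at least $(1-\delta)^n$,

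$$|w_t|\gtrsim2^{t/\ell}|w_0|\quad\text{for all }\ell\le t\le n\ell.$$

*Proof:* Put $v_t=sm_t$. Then (2) becomes

$$v_{t+1}=v_t+paw_t+d_t+\xi_t,\qquad w_{t+1}=w_t-v_{t+1}+d_t',$$

where

$$d_t=p(D_t-aw_t)-pv_t,\qquad d_t'=\theta_t(v_{t+1}-D_t),\qquad \xi_t=p(v_t-s\bar y_t).$$

Uniform sampling gives $\mathbb E_t\xi_t=0$.

*Two modes.* Let $\Omega=\sqrt{pu}$. By (11),

$$p\le\varepsilon\tau^2\Omega,\qquad \Omega\le\varepsilon\tau^2u,\qquad \theta_t\le p/u.$$

The principal root $\sqrt{pa}$ equals $\Omega(1+O(\varepsilon))$ and satisfies $-\operatorname{Im}\sqrt{pa}\asymp\tau^2\Omega$. Set

$$\rho=\exp\big(2\mathrm i\arcsin(\sqrt{pa}/2)\big),\quad\text{so that}\quad\rho+\rho^{-1}=2-pa.$$

The function $2\arcsin(y/2)$ is real for small real $y$, and its derivative is $1+O(|y|^2)$. Hence

$$\gamma:=\log|\rho|\asymp\tau^2\Omega,\qquad 1-\rho^{\pm1}=\mp\mathrm i\Omega(1+O(\varepsilon)).$$

Define $\zeta_t^\pm=v_t+(1-\rho^{\pm1})w_t$. Direct substitution gives

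$$\zeta_{t+1}^\pm=\rho^{\pm1}(\zeta_t^\pm+d_t+\xi_t)+(1-\rho^{\pm1})d_t',\qquad w_t=\frac{\zeta_t^+-\zeta_t^-}{\rho^{-1}-\rho}. \tag{12}$$

Let $\ell=\lceil1/\gamma\rceil$. Then $e\le|\rho|^\ell\le3$ and $p\ell\lesssim\varepsilon$.

*One block.* Call the state at time $t_0$ *good* if $R:=|\zeta_{t_0}^+|>0$ and

$$|\zeta_{t_0}^-|\le2R,\qquad s|y_{t_0}^i|\le\frac{16uR}{|\rho-\rho^{-1}|}\quad\text{for all }i.$$

Both initial states are good, with $R\gtrsim\Omega|w_0|$. Indeed, an empty cache has $v_0=0$. A filled cache has $|v_0|\asymp u|w_0|$ and $\zeta_0^\pm=v_0(1+O(\varepsilon))$.

Start from a good state. Say that the next block of $\ell$ rounds *succeeds* if, for both signs and all $j\le\ell$,

$$|\rho^{\mp j}\zeta_{t_0+j}^\pm-\zeta_{t_0}^\pm|\le R/20. \tag{13}$$

Before the first violation, $|\zeta_t^\pm|\le4R$. Thus $|w_t|\le8R/|\rho-\rho^{-1}|$ and $|v_t|\lesssim R$. Since $|D_t|\le2u|w_t|$, the cache bound persists. It follows that

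$$|\xi_t|+|v_{t+1}-v_t|\lesssim\Omega R,\qquad |d_t|\lesssim\varepsilon\gamma R,\qquad \Omega|d_t'|\lesssim pR\lesssim\varepsilon\gamma R. \tag{14}$$

Unroll (12) up to the first violation or the end of the block. The terms $d_t$ and $d_t'$ contribute $O(\varepsilon R)\le R/40$ to (13). The remaining terms are the two stopped martingales $\sum_{l<j}\rho^{\mp l}\xi_{t_0+l}$, whose increments are $O(\Omega R)$.

Apply the maximal Azuma–Hoeffding inequality to their real and imaginary parts. Both martingales stay within $R/40$ except with probability $8\exp(-c_1\tau^2/\Omega)$, for a universal $c_1>0$. Outside this event, no violation can occur.

Since $u\le8\tau$, (11) gives $p\le8\varepsilon^2\tau^5$. Therefore

$$\tau^2/\Omega\ge\tau^{3/2}/\sqrt{8p}\gtrsim\varepsilon^{-3/5}p^{-1/5}.$$

For small $\varepsilon$, the block fails with conditional probability at most $\delta$.

*Iteration.* After a successful block, $R$ has grown by a factor of at least $0.95e>2$. The ratio $\varrho=|\zeta^-|/|\zeta^+|$ becomes at most $(\varrho+1/20)/7$. The state is therefore good again. We have $\varrho\le1/3$ after one success, and $\varrho\le1/20$ after two or more.

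Throughout every successful block after the first, (13) gives $|\zeta_t^+-\zeta_t^-|\ge R/2$. Hence $|w_t|\gtrsim R/\Omega$, which proves the lemma. ∎

### C. Proof of Theorem 2(a)

Set $\tau=\varepsilon h/16$. Choose $k$ so that $u$ lies between one quarter and one half of $\min\{\alpha,\varepsilon h\}$. Then $u\le8\tau$, and (11) holds when $C$ is large enough.

By (9), $F$ is $L$-smooth. If $\alpha\ge h$, then $u'\ge3.6\tau$. In that case $F$ is strongly convex, with condition number at most $(u'+2\tau)/(u'-2\tau)<4$.

Lemmas 2 and 3, together with $s|\nabla F(x)|\asymp u|x|$, give the probability bound. Since $\delta\le1/2$, for $t\ge\ell$ they also give

$$\mathbb E|w_t|^2\gtrsim2^{-\lceil t/\ell\rceil}4^{t/\ell}|w_0|^2\gtrsim2^{tp}|w_0|^2.$$

Finally, fix $t<\ell$. With positive probability, the same clients are active in all preceding rounds. On that event, $w_{j+1}=w_j-(M/K_j)D(w_j)\ne0$ at every step. Thus the finitely many early expectations are also positive. ∎

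### D. Proof of Theorem 2(b)

Keep $\tau=\varepsilon h/16$. Choose $u=\pi/k$ between $\frac12\min\{\alpha,\varepsilon\tau\}$ and $\min\{\alpha,\varepsilon\tau\}$. Again $F$ is $L$-smooth, and (11) holds for large $C$.

*The term $\Psi$ averages out.* Consider a block with exact gradients that starts from a good state with $\varrho\le1/20$. Index its rounds from zero. Keeping $\Psi$ separate from $d_t$, the bounds (14) still hold. The only new contribution to (13) is

$$\sum_{l<j}c_l\Psi(\phi_l),\qquad c_l=p\tau u\,\rho^{\mp l}w_l,\qquad \phi_l=\phi(w_l).$$

We show that it is $O(\varepsilon R)$ up to the first violation.

Before that time, $|c_l|\lesssim\tau\Omega R$, and $y=\zeta_l^-/\zeta_l^+$ satisfies $|y|\le1/9$. By (12),

$$\frac{v_l}{w_l}=-\mathrm i\Omega\Big(\frac{1+y}{1-y}+O(\varepsilon)\Big).$$

The fraction is within $1/4$ of 1. Hence $\omega_l:=-\operatorname{Re}(\overline Wv_l/w_l)\asymp k\Omega$.

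By (14), $\log(w_{l+1}/w_l)=-v_l/w_l+O(p)$, so $\phi_{l+1}-\phi_l=\omega_l+O(kp)$. Let $\Xi$ be the mean-zero primitive of $\Psi$, which is $O(1)$. Since $k\Omega\asymp p/\Omega$,

$$\Psi(\phi_l)=\frac{\Xi(\phi_{l+1})-\Xi(\phi_l)}{\omega_l}+O(p/\Omega).$$

The error terms contribute $O(\ell\tau pR)=O(\varepsilon R)$.

The weights $c_l/\omega_l$ are $O(\tau uR)$. Their relative change per round is $O(\Omega)$, because this holds for $\rho^{\mp l}$, $w_l$, $v_l$, and $\omega_l$. Summation by parts bounds the main term by

$$O\big(\tau uR(1+\ell\Omega)\big)=O(uR/\tau)=O(\varepsilon R).$$

The block therefore succeeds with probability at least $1-\delta$, and then ends with $\varrho\le1/20$.

*Reaching such a state.* The map $H(x)=x-\eta\nabla F(x)$ is a bijection, and $|H(x)|\asymp|x|$. At a point $x'=H(x)$ with $|x'|\le r_0$, let the oracle return

$$\nabla F(x')+\varsigma\,\frac{ax-D(x)}\eta,$$

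where $\varsigma$ is a fresh uniform draw from $\{-1,0,1\}$. Elsewhere, let it return the exact gradient. Assumption 2 holds for small $r_0$. If a client starts at $x$ with $|H(x)|\le r_0$ and draws $(0,1)$, its update is exactly $ax$.

Take $|w_0|$ to be a small constant multiple of $r_0$. Condition on all clients drawing $(0,1)$ in every round of the first two blocks, and $(0,0)$ in every round of the next $n_0$ blocks. This event has positive probability and is independent of client sampling.

Until a violation occurs, the first two blocks remain in the ball of radius $r_0$. The proof of Lemma 3 applies to them, and two successes give $\varrho\le1/20$. The averaging argument covers every later block. For a sufficiently large constant $n_0$, all queries after the conditioned blocks lie outside the ball until a violation occurs, so their gradients are exact.

The growth bound of Lemma 3 thus holds conditionally. Multiplying the resulting expectation bound by the probability of the conditioning event proves the claim. ∎

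## Appendix III. Proof of Theorem 3

Take $F$ from Appendix II, with $\tau=\varepsilon h/16$ and $u$ between $p/(\varepsilon^2\tau^4)$ and twice that value. For large $C$, we have $u\le\tau$. On $\mathbb R^2\times\mathbb R^N$, define

$$f_i(x,z)=F(x)+\langle b_i,z\rangle,\qquad b_i=\sigma_g(\mathbf e_i-\mathbf 1/N),$$

where $\mathbf e_i$ is the $i$th coordinate vector. The $b_i$ sum to zero and have norm at most $\sigma_g$. Thus $f(x,z)=F(x)$, and Assumptions 1–3 hold. Under FedAvg, $x_t$ tends to zero linearly.

Each update is $Y_t^i=(D(x_t)/s,\,b_i)$. Its first component does not depend on $i$. Every cached vector also has second component $b_i$. Rule (3) therefore gives

$$\alpha_t=\frac V{V+X_t}\in(0,1],\qquad V=\sigma_g^2\Big(1-\frac1{|I|}\Big)\ge\frac{\sigma_g^2}2,$$

where $X_t$ is the trace variance over $I$ of the cached first components.

Since $|D(x)|/s\lesssim|\nabla F(x)|$, we can choose $\Lambda\asymp\sigma_g/\sqrt u$ so that $|\nabla F(x)|\le\Lambda$ implies $|D(x)/s|^2\le\sigma_g^2/(4u)$. With $\varepsilon$ now fixed, $\Lambda^2\asymp h^4\sigma_g^2/p$. Until the gradient norm first exceeds $\Lambda$, we have $X_t\le\sigma_g^2/(4u)$, and hence

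$$\alpha_t\ge\frac{2u}{1+2u}\ge u.$$

Consider the modified process that uses $\max\{\alpha_t,u\}$. It agrees with the original process up to and including that first exceedance. Lemma 3 applies to its $x$-component, with $n=\lfloor J\rfloor$. For large $C$, it shows that the gradient norm exceeds $\Lambda$ by round $n\ell\le JN/M$, with probability at least $1-J\delta$. ∎
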